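# A short proof of Ho's limit theorems in density estimation for functions of Gaussian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho (1996) showed that a kernel density estimator based on a function of a stationary Gaussian sequence is asymptotically normal at the usual rate if the bandwidth is small enough, even under long-range dependence. We give a short, self-contained proof. It assumes that the covariances tend to zero, that the kernel is bounded with compact support, that the density is continuous at the points of estimation, and that these points have neighborhoods with bounded preimages under the filter. All of this follows from Ho's conditions. The proof rests on one Taylor expansion of the joint Gaussian density and one application of the Cauchy–Schwarz inequality. The same estimate reduces Ho's theorem for large bandwidths to the classical limit theorems for a single Hermite polynomial.

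*Keywords:* Long-range dependence; Kernel density estimator; Central limit theorem; Non-central limit theorem; Hermite rank

*AMS classification:* Primary 62G07, 62G20; secondary 60F05, 60G10

## 1. Introduction

For strongly dependent data, the bandwidth of a kernel density estimator affects the type of its limit law as well as its rate of convergence. A standard model for this effect starts from a stationary Gaussian sequence $\{X_n\}$ with mean zero, variance one and covariances $r(n)=EX_0X_n$ tending to zero. The leading case is

$$r(n)=n^{-\alpha}L(n),\qquad n\ge 1,\quad 0<\alpha<1, \tag{1.1}$$

with $L$ slowly varying. One observes $Y_n=G(X_n)$ for a measurable filter $G$, and estimates the density $f$ of $Y_0$ by

$$\hat f_N(y)=\frac1{Nh}\sum_{n=1}^N K\Big(\frac{y-Y_n}{h}\Big),\qquad h=h(N).$$

For large bandwidths the dependence governs the fluctuations of $\hat f_N$ (Cheng and Robinson, 1991; Rosenblatt, 1991; Csörgő and Mielniczuk, 1995). Ho (1996) located the threshold in terms of a Hermite rank $k$. Under the conditions listed in Section 2, if $h\sum_{n\le N}|r(n)|^k\to0$, the estimator has the same limit law as for independent data. If this quantity tends to infinity and $r$ is suitably regular, the limit is that of the partial sums of the $k$th Hermite polynomial.

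The first statement is the difficult one, and Ho's is the only proof known to us in this generality. It uses the method of moments. It divides the time indices into separated and clustered ones, conditions on the former, and counts the clusters. It then combines growth bounds for Hermite polynomials with several results of Taqqu (1977), including the graph-theoretic Lemma 4.5 of that paper.

Later methods simplify related problems. Wu and Mielniczuk (2002) treat one-sided linear processes by martingales. This needs innovations, which the sequences considered here may lack, even along every arithmetic subsequence (Mansanarez et al., 2026, Example 3.8). Bardet and Surgailis (2013, Lemma 1) give a simpler proof of a bound of Taqqu's type, still by the diagram formula. Their bound requires small correlations and involves $L^2$ norms. For a product of $s$ kernels it therefore gives a factor $h^{s/2}$, where $h^s$ is needed.

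We keep the method of moments, but base it on a bound with $L^1$ norms and no smallness condition on the correlations (Proposition 2). For functions supported in a fixed interval, this bound can be read off from the power series of the Gaussian density. Near and distant indices are treated alike, and there are no diagrams, conditional densities or estimates of Hermite polynomials.

The ingredients have precedents. We know the idea of exploiting the Hermite rank through an expansion of the Gaussian density from Soulier (2001), where the coordinates are nearly independent. Summing over the indices in two opposite orders is a device from diagram estimates (Breuer and Major, 1983; Giraitis and Surgailis, 1985; Bardet and Surgailis, 2013). Compactness proofs of uniform nondegeneracy are familiar in the study of Gaussian zeros (e.g., Ancona et al., 2025, Lemma 3.40). Subtracting a projection to obtain a prescribed rank is also standard (e.g., Milesis and Zheng, 2026).

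Section 2 contains the statements and an example, and Section 3 the proofs.

## 2. Main theorems

Ho's hypotheses are the following.

(C1) All finite-dimensional distributions of $\{Y_n\}$ have continuously differentiable densities. At each fixed argument, these are bounded uniformly over the choice of distinct time indices.

(C2) $G$ is of class $C^1$ and has finitely many critical points.

(C3) $K$ is a bounded probability density with compact support.

(C4) $h\to0$ and $Nh\to\infty$.

(C5) $r(n)\to0$.

Fix distinct points $y_1,\dots,y_m$ with $f(y_i)>0$. In place of (C1) and (C2) we need only a local condition.

(C0) The density $f$ is continuous at each $y_i$, and each $y_i$ has a neighborhood whose preimage under $G$ is bounded.

Let $\gamma$ be the standard normal law. Norms $\|\cdot\|_p$ and inner products $\langle\cdot,\cdot\rangle$ refer to $\gamma$. Let $H_0=1$, $H_1(x)=x$, $H_2(x)=x^2-1,\dots$ be the Hermite polynomials, and put

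$$a_{j,h}(y)=E\Big[K\Big(\frac{y-G(X_0)}h\Big)H_j(X_0)\Big].$$

Throughout, $k\ge1$ is any integer such that

$$a_{j,h(N)}(y_i)=0\quad\text{for } 1\le j<k,\ 1\le i\le m \text{ and all large } N. \tag{2.1}$$

Ho's Hermite rank at $y$ is the least $j\ge1$ for which $a_{j,h}(y)\neq0$ along some sequence $h\to0$. His $k$ is the smallest of the ranks at $y_1,\dots,y_m$, and so it satisfies (2.1).

**Proposition 1.** *Conditions* (C1) *and* (C2) *imply* (C0). *If* (C3) *also holds, then the limits*

$$g_j(y_i)=\lim_{h\to0}a_{j,h}(y_i)/h \tag{2.2}$$

*exist for all $j\ge1$, and the Hermite rank at each $y_i$ is finite.*

**Remark 1.** The proof shows that $f$ cannot be bounded near a critical value of $G$. Thus (C1), a condition on the whole line, in fact forces $G$ to be monotone. Our proofs of the theorems use no monotonicity and allow any $k$. Under (C2) alone, (C0) holds whenever the $y_i$ avoid the finite set consisting of the critical values of $G$ and its limits at $\pm\infty$. Ho's argument also uses boundedness of the preimages, just before his (3.38).

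We say that a function has *rank at least $q$* if it is orthogonal under $\gamma$ to all polynomials of degree less than $q$. Set

$$R_q=R_q(N)=\sum_{|n|\le N}|r(n)|^q=1+2\sum_{n=1}^N|r(n)|^q,$$

and write $\sum'$ for the sum over $s$-tuples $(n_1,\dots,n_s)$ of distinct elements of $\{1,\dots,N\}$. The next proposition is the key estimate.

**Proposition 2.** *Assume* (C5). *Let $F_1,\dots,F_s\in L^1(\gamma)$ vanish outside $[-M,M]$. The following bounds hold with $C$ depending only on $r$, $s$ and $M$.*

(A) *If $\tau$ of the functions have rank at least $q$, where $0\le\tau\le s$ and $q\ge1$, then*

$${\sum}'\,\Big|E\prod_{i=1}^sF_i(X_{n_i})\Big|\le CN^s\Big(\frac{R_q}N\Big)^{\tau/2}\prod_{i=1}^s\|F_i\|_1 .$$

(B) *Whatever the ranks,*

$${\sum}'\,\Big|E\prod_{i=1}^sF_i(X_{n_i})-\prod_{i=1}^sEF_i(X_0)\Big|\le CN^{s-1}R_1\prod_{i=1}^s\|F_i\|_1 .$$

Put $Z_N(y)=\hat f_N(y)-E\hat f_N(y)$. By Proposition 1, each theorem below contains the theorem with the same number in Ho (1996).

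**Theorem 1.** *Assume* (C0), (C3)–(C5) *and* (2.1). *If $hR_k\to0$, then*

$$\sqrt{Nh}\,\big(Z_N(y_1),\dots,Z_N(y_m)\big)\xrightarrow{d}\mathrm N\Big(0,\ \int K^2(u)\,du\ \operatorname{diag}\{f(y_1),\dots,f(y_m)\}\Big). \tag{2.3}$$

**Theorem 2.** *Assume* (C0), (C3)–(C5) *and* (2.1). *Suppose that the limits $g_k(y_i)$ in* (2.2) *exist, that $hR_k\to\infty$, and that one of the following cases holds.*

*Case* (a): *$L_1(N)=\sum_{n=1}^N|r(n)|^k$ is slowly varying and tends to infinity, and $L_1(N)^{-1}\sum_{n=1}^Nr(n)^k$ converges. Put $A_N=(N/L_1(N))^{1/2}$, and let $Z$ be centered normal with variance*

$$k!\lim_{N\to\infty}\frac1{NL_1(N)}\sum_{l,n=1}^Nr(l-n)^k .$$

*Case* (b): (1.1) *holds with $k\alpha<1$. Put $A_N=N^{k\alpha/2}L(N)^{-k/2}$, and let $Z$ be the multiple Wiener–Itô integral*

$$Z=\Big[2\Gamma(\alpha)\cos\frac{\alpha\pi}2\Big]^{-k/2}\int\frac{e^{\mathrm i(x_1+\dots+x_k)}-1}{\mathrm i(x_1+\dots+x_k)}\,|x_1\cdots x_k|^{(\alpha-1)/2}\,dW(x_1)\cdots dW(x_k)$$

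*with respect to complex Gaussian white noise $W$.*

*Then*

$$A_N\big(Z_N(y_1),\dots,Z_N(y_m)\big)\xrightarrow{d}\frac Z{k!}\big(g_k(y_1),\dots,g_k(y_m)\big). \tag{2.4}$$

**Theorem 3.** *Assume* (C0) *and* (C3)–(C5). *If $hR_1\to0$, then* (2.3) *holds.*

**Remark 2.** Theorems 1 and 3 need only textbook facts. For Theorem 2 we quote, as Ho does, the classical limit theorem for one fixed Hermite polynomial:

$$\frac{A_N}N\sum_{n=1}^NH_k(X_n)\xrightarrow{d}Z. \tag{2.5}$$

In Case (a) this is Theorem 1′ of Breuer and Major (1983), which includes the existence of the limiting variance. In Case (b) it is Theorem 1 of Dobrushin and Major (1979).

**Example.** Let $G(x)=x^2$ and $y_i>0$. Then (C0) holds, although $f$ is unbounded at the origin. Since $G$ is even, we may take $k=2$, and $H_2=G-1$ gives $g_2(y)=(y-1)f(y)$. Assume (1.1), (C3) and (C4). For $\alpha>1/2$, Theorem 1 applies with no further restriction on $h$. For $\alpha<1/2$, Theorem 1 applies if $hN^{1-2\alpha}L(N)^2\to0$, and Theorem 2 applies if this quantity tends to infinity.

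## 3. Proofs

The letter $C$ stands for constants that may change from line to line. They never depend on $N$ or on the time indices.

**Proof of Proposition 1.** Suppose $G'(x_0)=0$. As $t\to0$, $G$ maps $[x_0-t,x_0+t]$ into an interval of length $o(t)$ containing $G(x_0)$. Since $f$ is locally bounded, $P(|X_0-x_0|\le t)=o(t)$, which is false.

Hence $G$ is a homeomorphism of the line onto an open interval. The continuous density $f$ vanishes off this interval, so the interval contains every $y_i$. This gives (C0). For $y=y_i$ and $h\to0$,

$$\frac{a_{j,h}(y)}h=\int K(u)\,H_j\big(G^{-1}(y-hu)\big)f(y-hu)\,du\longrightarrow H_j\big(G^{-1}(y)\big)f(y).$$

Since $H_1$ and $H_2$ have no common zero, the rank is at most two. □

**Proof of Proposition 2.** For distinct $n_1,\dots,n_s$, let $\Sigma$ be the covariance matrix of $(X_{n_1},\dots,X_{n_s})$, and put

$$\rho_i=\max_{j\ne i}|r(n_i-n_j)|\le1,$$

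with $\rho_1=0$ if $s=1$. In (A) we may assume that $F_1,\dots,F_\tau$ have rank at least $q$.

*Step 1: the eigenvalues of $\Sigma$ are bounded away from zero, uniformly in the indices.* Otherwise $\sum_i\lambda_iX_{n_i}\to0$ in $L^2$ along some sequence of tuples and unit vectors $\lambda$. Pass to a subsequence, relabel, and shift time. We may then assume that $\lambda\to\lambda^*$ with $\lambda_1^*\ne0$, that $n_1=0$, and that each $n_i$ is either constant or tends to $\pm\infty$.

Let $\xi=\sum\lambda_i^*X_{n_i}$, summed over the constant indices. By (C5),

$$E\xi^2=\lim E\Big[\xi\sum_{i=1}^s\lambda_iX_{n_i}\Big]=0.$$

By stationarity, $\{X_n\}$ then satisfies a nontrivial linear recurrence. So all $X_n$ with $n\ge0$ lie in the span of $X_0,\dots,X_d$ for some $d$. But (C5) makes the projection of $X_n$ on this span tend to zero, whereas $EX_n^2=1$.

*Step 2: expansion of the density.* The density of $(X_{n_1},\dots,X_{n_s})$ with respect to $\gamma^{\otimes s}$ is

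$$D(x)=(\det\Sigma)^{-1/2}\exp\Big(\frac12\sum_{i,j}B_{ij}x_ix_j\Big),\qquad B=I-\Sigma^{-1}=(\Sigma-I)\Sigma^{-1}.$$

By Step 1, $(\det\Sigma)^{-1}$ and the entries of $\Sigma^{-1}$ are bounded. The entries in row $i$ of $\Sigma-I$ are at most $\rho_i$ in absolute value, so $|B_{ij}|\le C\rho_i$. Since $B$ is symmetric,

$$|B_{ij}|\le C\sqrt{\rho_i\rho_j}. \tag{3.1}$$

Together with $|\det\Sigma-1|\le C\max_i\rho_i$, this gives $|D-1|\le C\max_i\rho_i$ on $[-M,M]^s$. Part (B) follows, because $\sum'\max_i\rho_i\le s^2N^{s-1}R_1$.

For (A), write $D(x)=\sum_\nu d_\nu x_1^{\nu_1}\cdots x_s^{\nu_s}$. By (3.1), this series is dominated coefficientwise by that of $C\exp\{C(\sum_i\sqrt{\rho_i}\,x_i)^2\}$. That is,

$$|d_\nu|\le c_\nu\prod_{i=1}^s\rho_i^{\nu_i/2},$$

where the $c_\nu\ge0$ are the Taylor coefficients of $C\exp\{C(x_1+\dots+x_s)^2\}$. The series converges uniformly on $[-M,M]^s$, so

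$$E\prod_{i=1}^sF_i(X_{n_i})=\sum_\nu d_\nu\prod_{i=1}^s\int x^{\nu_i}F_i(x)\,d\gamma(x).$$

A term vanishes unless $\nu_1,\dots,\nu_\tau\ge q$. The $i$th integral is at most $M^{\nu_i}\|F_i\|_1$ in absolute value, and $\sum_\nu c_\nu M^{\nu_1+\dots+\nu_s}=Ce^{Cs^2M^2}$. Therefore

$$\Big|E\prod_{i=1}^sF_i(X_{n_i})\Big|\le C(\rho_1\cdots\rho_\tau)^{q/2}\prod_{i=1}^s\|F_i\|_1. \tag{3.2}$$

*Step 3: summation.* Let $\delta=R_q/N$. For every tuple in $\{1,\dots,N\}^s$, with repetitions now allowed, put

$$u_i=\delta+\sum_{j<i}|r(n_i-n_j)|^q,\qquad v_i=\delta+\sum_{j>i}|r(n_i-n_j)|^q .$$

Then $\rho_i^q\le u_iv_i/\delta$. Whatever the other indices are, the sum of $u_i$ or of $v_i$ over $n_i$ is at most $sN\delta$.

The factor $u_i$ involves only $n_1,\dots,n_i$. Summing $u_1\cdots u_\tau$ over $n_\tau,\dots,n_1$ in that order, and then over the remaining indices, thus gives at most $N^s(s\delta)^\tau$. The order $n_1,\dots,n_\tau$ gives the same bound for $v_1\cdots v_\tau$. By the Cauchy–Schwarz inequality,

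$${\sum}'(\rho_1\cdots\rho_\tau)^{q/2}\le\delta^{-\tau/2}\Big(\sum u_1\cdots u_\tau\Big)^{1/2}\Big(\sum v_1\cdots v_\tau\Big)^{1/2}\le s^\tau N^s\delta^{\tau/2}.$$

With (3.2), this proves (A). □

**Proof of Theorems 1 and 3.** Condition (2.1) is empty for $k=1$, so Theorem 3 is a case of Theorem 1. By the Cramér–Wold device it suffices to treat $\sum_ib_iZ_N(y_i)$ for fixed real $b_1,\dots,b_m$. Put

$$F(x)=\sum_{i=1}^mb_iK\Big(\frac{y_i-G(x)}h\Big),\qquad a_j=\langle F,H_j\rangle=\sum_{i=1}^m b_ia_{j,h}(y_i),$$

and write $S_N(\varphi)=\sum_{n=1}^N\varphi(X_n)$ for any function $\varphi$.

For large $N$, the $m$ terms of $F$ are carried by disjoint sets, and by (C0) they vanish outside a fixed interval $J=[-M,M]$. A change of variables and the continuity of $f$ at the $y_i$ give

$$\sup|F|\le C,\qquad\|F\|_1\le Ch,\qquad\frac{\|F\|_2^2}h\to\sigma^2:=\sum_{i=1}^mb_i^2f(y_i)\int K^2(u)\,du. \tag{3.3}$$

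*Step 1: centering within $J$.* Fix $q\ge1$. Let $\psi_1,\dots,\psi_q$ be an orthonormal basis of the subspace $\{P1_J: P\text{ a polynomial},\ \deg P<q\}$ of $L^2(\gamma)$, and put

$$V=\sum_{l=1}^q\langle F,\psi_l\rangle\psi_l,\qquad U=F-V.$$

The $\psi_l$ are bounded and do not depend on $N$, so $\sup|V|\le C\|F\|_1\le Ch$. Hence $U$ also satisfies (3.3). Moreover, $U$ vanishes outside $J$ and has rank at least $q$.

In particular $\langle V,H_j\rangle=a_j$ for $j<q$. So $T=V-\sum_{j<q}a_jH_j/j!$ is the tail of the Hermite expansion of $V$. It has rank at least $q$, and $\|T\|_2\le\|V\|_2\le Ch$. The identity $EH_i(X_0)H_j(X_n)=1_{\{i=j\}}\,j!\,r(n)^j$ gives $|ET(X_0)T(X_n)|\le|r(n)|^q\|T\|_2^2$, whence

$$ES_N(T)^2\le CNh^2R_q. \tag{3.4}$$

Since $ES_N(F)=Na_0$, we have

$$Nh\sum_{i=1}^mb_iZ_N(y_i)=\sum_{j=1}^{q-1}\frac{a_j}{j!}S_N(H_j)+S_N(U)+S_N(T). \tag{3.5}$$

Now take $q=k$. The sum over $j$ vanishes for large $N$ by (2.1), and $ES_N(T)^2/(Nh)\le ChR_k\to0$. It remains to show that $S_N(U)/\sqrt{Nh}$ converges in law to $\mathrm N(0,\sigma^2)$.

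*Step 2: moments.* Fix an integer $p\ge1$. Grouping equal indices gives

$$ES_N(U)^p=\sum_\pi{\sum}'E\prod_{i=1}^sU(X_{n_i})^{p_i},$$

where $\pi$ runs over the partitions of $\{1,\dots,p\}$ and $p_1,\dots,p_s$ are the block sizes of $\pi$. Let $\tau$ be the number of blocks of size one. Every $U^{p_i}$ vanishes outside $J$ and satisfies $\|U^{p_i}\|_1\le Ch$. By Proposition 2(A), the contribution of $\pi$ to $(Nh)^{-p/2}ES_N(U)^p$ is at most

$$C(Nh)^{s-p/2}\Big(\frac{R_k}N\Big)^{\tau/2}=C\,(hR_k)^{\tau/2}\,(Nh)^{-(p+\tau-2s)/2}$$

in absolute value. Here $p+\tau-2s=\sum_{i:\,p_i\ge3}(p_i-2)$. Since $hR_k\to0$ and $Nh\to\infty$, the contribution tends to zero unless every block has size two.

In that case $p=2s$, and by Proposition 2(B) the contribution equals

$$\frac{N(N-1)\cdots(N-s+1)}{N^s}\Big(\frac{\|U\|_2^2}h\Big)^s+O\Big(\frac{R_1}N\Big).$$

This tends to $\sigma^p$, because (C5) implies $R_1/N\to0$. There are $(p-1)!!$ such partitions for even $p$ and none for odd $p$. All moments therefore converge to those of $\mathrm N(0,\sigma^2)$, which proves (2.3). □

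**Proof of Theorem 2.** Relations (3.4) and (3.5) were obtained for every $q$, without any assumption on $hR_k$. Take $q=k+1$. By (2.1), for large $N$,

$$A_N\sum_{i=1}^mb_iZ_N(y_i)=\frac{a_k}{k!\,h}\cdot\frac{A_N}NS_N(H_k)+\frac{A_N}{Nh}S_N(U+T). \tag{3.6}$$

By (2.2) and (2.5), the first term converges in law to $Z\sum_ib_ig_k(y_i)/k!$.

For the second term, Proposition 2(A) with $s=\tau=2$ gives

$$ES_N(U)^2\le N\|U\|_2^2+CNR_{k+1}\|U\|_1^2\le C(Nh+Nh^2R_{k+1}).$$

Also $A_N^2\le CN/R_k$. This is immediate in Case (a). In Case (b) it follows from Karamata's theorem, which gives $R_k\sim2N^{1-k\alpha}L(N)^k/(1-k\alpha)$. With (3.4), the second moment of the last term in (3.6) is therefore at most

$$C\Big(\frac1{hR_k}+\frac{R_{k+1}}{R_k}\Big).$$

The first fraction tends to zero by assumption. The second does so because $R_k\to\infty$ and $r(n)\to0$. The Cramér–Wold device now gives (2.4). □
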